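\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}

\title{A Short Proof of the Acceptance Rate Bound for\\ Graph-accelerated Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-accelerated Markov chain Monte Carlo lets a sampler jump between approximate posterior samples stored on a graph. Its main quantitative guarantee, due to Duan and Bhattacharya, is a lower bound on the acceptance rate of the jump in high dimension. We derive this bound from one observation: the jump may select the node it starts from, and in that event every graph-dependent factor in the acceptance ratio cancels. A single Lipschitz estimate then gives the bound, with a better constant and with no condition on the lengths of the proposal intervals. The printed statement omits a constant and some conditions on which its original proof relies. We make these explicit and show that the statement is false without them. Averaging the same estimate improves the decay from stretched exponential to polynomial when the proposal radius equals the covering radius. We also give a short proof of a corrected form of the accompanying conductance theorem.
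\end{abstract}

\noindent{\it Keywords:} Acceptance Rate, Conductance, Log-Lipschitz Density, Mixture Transition Kernel.

\section{Introduction}

A Markov chain that moves locally can take a long time to explore a posterior distribution. One remedy is to mix the local kernel with occasional long jumps. These may come from a heavy-tailed proposal \citep{guan}, from estimated modes \citep{pompe}, or from a normalizing flow \citep{gabrie}. In each case the difficulty is to get the jumps accepted when the dimension $p$ is large.

\citet{db} place approximate posterior samples on a graph, and propose a point on a line segment through a randomly chosen node. Their Theorem 3 states that the acceptance probability $\alpha$ satisfies
\begin{equation}\label{eq:printed}
\E\,\alpha>\frac{\mu_{\mathcal B}}{c_4c_5}\,e^{-\kappa}\exp\{-2c_1p^{\gamma-c_3}\},
\end{equation}
with constants recalled in Section 3.2. All references to their statements and proofs are to the arXiv version. Their proof, the only earlier one we know, goes from the current state to its node, then to the new node, then to the proposal. It combines five estimates: two Lipschitz bounds, a comparison of the densities at the two nodes, a ratio of neighborhood sizes, and a ratio of segment lengths.

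Our goal is to show that there is no need to compare different nodes. With probability at least $1/c_5$ the new node is the old one. The step is then a plain Metropolis step between two nearby points, and one Lipschitz bound finishes the proof. Both ingredients are standard: see \citet{guan}, Lemma 1.2 for keeping one component of a mixture, and the proof of Lemma 3.3 for the Lipschitz estimate. Our contribution is to notice that they suffice here. The result is Theorem \ref{thm:main}, and its proof in Appendix A.3 uses no other result.

Read literally, the printed theorem is false, so we must say what we prove. Its proof applies the Lipschitz condition at the proposal, which the hypotheses do not guarantee to be legitimate. It also arrives at the exponent $2c_1c_2p^{\gamma-c_3}$, and it uses a form of $\alpha$ without the support indicator of the reverse proposal. We adopt these three conventions and assume nothing that the original proof does not use. Remark \ref{rm:ind} and Section 4.1 show that none of the three can simply be dropped. For completeness we also treat detailed balance and conductance, so that our Theorems 1--3 correspond to theirs.

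\section{Method}

Write $\Pi$ for both the posterior distribution and its density on $\mathbb R^p$. One norm $\|\cdot\|$ is used throughout. The algorithm below is that of \citet{db}, except that we allow a weight function $h$.

\subsection{Graph-accelerated Markov Chain Monte Carlo}

Let $\beta^1,\ldots,\beta^m$ be distinct points attached to the nodes of a connected undirected graph. Let $B(j;r)$ be the set of nodes at graph distance at most $r$ from $j$, and put $n_j=|B(j;r)|$. Note that $j\in B(j;r)$. We write $\N(\theta)=j$ when $\beta^j$ is the unique nearest of these points to $\theta$. The projection $\N$ is assumed to be defined $\Pi$-almost everywhere. We ignore the null set on which it is undefined or on which $\theta$ equals some $\beta^j$.

The sampler has kernel $\mathcal R=w\mathcal Q+(1-w)\mathcal K$, where $\mathcal K$ is a baseline kernel and $\mathcal Q$ is the graph jump. From a state $\theta$, the jump sets $j=\N(\theta)$, draws $i$ uniformly from $B(j;r)$, proposes a point $\theta^*$ near $\beta^i$, and accepts or rejects it.

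\subsection{Relaxation Distribution for High-dimensional Posterior}

Write $\theta=\beta^j+sv$ with $s>0$ and $\|v\|=1$. For a fixed radius $l>0$, let
\[
I_i(v)=\{\xi\in\mathbb R:\ |\xi|<l,\ \N(\beta^i+\xi v)=i\}.
\]
By the triangle inequality, moving a point straight towards its nearest node preserves its projection. Hence $I_i(v)$ is an open interval $(a_i,b_i)$ containing $0$. The proposal is $\theta^*=\beta^i+\xi v$, where $\xi$ has density $h(\xi)/\lambda_i$ on $I_i(v)$ and $\lambda_i=\int_{a_i}^{b_i}h$. It is accepted with probability
\begin{equation}\label{eq:alpha}
\alpha(\theta,\theta^*)=\min\Big\{1,\ \frac{\Pi(\theta^*)\,n_j\,\lambda_i}{\Pi(\theta)\,n_i\,\lambda_j}\Big\}.
\end{equation}
Duan and Bhattacharya take $h\equiv1$, so that $\lambda_i=b_i-a_i$. Then \eqref{eq:alpha} is their equation (4), the expression bounded in the proof of their Theorem 3.

For $p\ge2$ this choice need not leave $\Pi$ invariant; see Section 4.1. The missing factor is the polar Jacobian, familiar from the snooker algorithm of \citet{gilks}. We therefore also allow $h(\xi)=|\xi|^{p-1}$.

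\begin{theorem}\label{thm:db}
With $h(\xi)=|\xi|^{p-1}$ and acceptance probability $\alpha(\theta,\theta^*)1(s\le l)$, the graph jump satisfies detailed balance with respect to $\Pi$.
\end{theorem}

\section{Theoretical Results}

The two parts of this section are independent. Proofs are in the appendix.

\subsection{Accelerated Mixing}

Here $\mathcal K$ and $\mathcal Q$ may be any kernels with a common invariant distribution $\pi$. All sets $A$ range over those with $0<\pi(A)<1/2$, which we assume exist. The flow and the conductance of a kernel $\mathcal M$ are
\[
\Phi_{\mathcal M}(A)=\int_A\mathcal M(x,A^c)\,\pi(dx),\qquad
\psi^*_{\mathcal M}=\inf_A\frac{\Phi_{\mathcal M}(A)}{\pi(A)}.
\]
For $\epsilon>0$, define the near-bottlenecks of $\mathcal K$ and the least normalized flow of $\mathcal Q$ across them:
\[
\mathcal A_\epsilon=\Big\{A:\frac{\Phi_{\mathcal K}(A)}{\pi(A)}<\psi^*_{\mathcal K}+\epsilon\Big\},\qquad
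q_\epsilon=\inf_{A\in\mathcal A_\epsilon}\frac{\Phi_{\mathcal Q}(A)}{\pi(A)}.
\]

\begin{theorem}\label{thm:mix}
For each $\epsilon>0$, the weight $w=\epsilon/(1+\epsilon)$ gives
$\psi^*_{\mathcal R}\ge\psi^*_{\mathcal K}+w(q_\epsilon-\psi^*_{\mathcal K})$.
Moreover, $\psi^*_{\mathcal R}>\psi^*_{\mathcal K}$ for some $w\in(0,1]$ if and only if $q_\epsilon>\psi^*_{\mathcal K}$ for some $\epsilon>0$.
\end{theorem}

\begin{remark}
The family $\mathcal A_\epsilon$ comes from Theorem 2 of \citet{db}, which claims strict improvement whenever $\Phi_{\mathcal Q}>\Phi_{\mathcal K}$ on $\mathcal A_\epsilon$. That hypothesis gives $q_\epsilon\ge\psi^*_{\mathcal K}$, with strict inequality if the infimum defining $q_\epsilon$ is attained. Their claim therefore follows on every finite state space. In general it is false, as Section 4.2 shows. The principle that near-minimizers determine how an infimum responds to a perturbation is classical; compare \citet{danskin}.
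\end{remark}

\subsection{Scaling of Acceptance Rate in High Dimension}

Fix $\kappa>0$. Call node $j$ \emph{retained} if $|\log\Pi(\beta^i)-\log\Pi(\beta^j)|\le\kappa$ for some $i\in B(j;r)\setminus\{j\}$. Put
\[
L=c_1p^\gamma,\qquad \delta=c_2p^{-c_3},
\]
where $c_1,c_2>0$, $\gamma\ge0$ and $c_3<1/2$ do not depend on $p$. Let $\tilde B_1$ be the set of points within distance $\delta$ of a retained node. We use the following assumptions on a measurable set $\tilde B_2$.
\begin{itemize}
\item[(A1)] $|\log\Pi(x)-\log\Pi(x')|\le L\|x-x'\|$ for all $x,x'\in\tilde B_2$.
\item[(A2)] The set $\mathcal B=\tilde B_1\cap\tilde B_2$ has posterior probability $\mu_{\mathcal B}>0$.
\item[(A3)] If $\theta\in\mathcal B$ and the jump selects $i=\N(\theta)$, then $\theta^*\in\tilde B_2$.
\end{itemize}
The first two are the assumptions of \citet{db}. The third is a special case of the assertion in their proof that every proposal lies in $\mathcal B$. It holds, for example, when $\tilde B_2$ contains the balls of radius $l$ about the nodes. Below, $\E$ averages over $\theta\sim\Pi$ and over the proposal.

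\begin{theorem}\label{thm:main}
Assume (A1)--(A3), $l\le\delta$, and $n_j\le c_5$ for all $j$. For either choice of $h$,
\begin{equation}\label{eq:main}
\E\,\alpha(\theta,\theta^*)\ \ge\ \frac{\mu_{\mathcal B}}{c_5}\exp\{-2c_1c_2p^{\gamma-c_3}\}.
\end{equation}
In particular, if also $\lambda_i/\lambda_j<c_4$ for all $v$ and all $i\in B(j;r)$, then
\begin{equation}\label{eq:theirs}
\E\,\alpha(\theta,\theta^*)\ >\ \frac{\mu_{\mathcal B}}{c_4c_5}\,e^{-\kappa}\exp\{-2c_1c_2p^{\gamma-c_3}\}.
\end{equation}
\end{theorem}

When $c_2\le1$, inequality \eqref{eq:theirs} implies \eqref{eq:printed}. When $c_2>1$, it is \eqref{eq:printed} with $c_1$ enlarged to $c_1c_2$, which is still an admissible constant in (A1).

\begin{remark}\label{rm:ind}
The general acceptance rule of \citet[equation (2)]{db} includes the reverse proposal density, and so multiplies \eqref{eq:alpha} by $1(s\le l)$. This factor equals one on $\mathcal B$ if $l=\delta$. Our bounds are proved for each $\theta\in\mathcal B$ separately, so for $l<\delta$ they hold for that rule once $\mu_{\mathcal B}$ is replaced by $\Pi(\mathcal B\cap\{s\le l\})$. Some such change is necessary, because $\Pi(s\le l)\to0$ as $l\to0$. In particular, Theorem \ref{thm:main} covers the reversible kernel of Theorem \ref{thm:db}.
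\end{remark}

The proof of Theorem \ref{thm:main} uses only moves with $i=j$. Thus a bound such as \eqref{eq:theirs} does not by itself show that the chain travels along the graph. To count the moves that do, we use the following stronger form of (A3), which is also implicit in the original proof.
\begin{itemize}
\item[(A3$'$)] If $\theta\in\mathcal B$, then $\N(\theta)$ is retained, and every possible proposal from a retained node $i\in B(\N(\theta);r)$, including $\beta^i$ itself, lies in $\tilde B_2$.
\end{itemize}

\begin{theorem}\label{thm:extra}
Assume the hypotheses of \eqref{eq:main}.
\begin{itemize}
\item[(i)] If $h\equiv1$, then
\[
\E\,\alpha(\theta,\theta^*)\ge\frac{\mu_{\mathcal B}}{c_5}\,\frac{e^{-L(\delta-l)}}{1+2Ll}.
\]
For $l=\delta$, the right side is $\mu_{\mathcal B}/\{c_5(1+2c_1c_2p^{\gamma-c_3})\}$.
\item[(ii)] Under (A3$'$) and the condition on $c_4$, inequality \eqref{eq:theirs} remains true with $\alpha(\theta,\theta^*)1(i\ne j)$ in place of $\alpha(\theta,\theta^*)$.
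\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) borrows the comparison through $\beta^j$ and $\beta^i$ from \citet{db}. They apply the threshold $\kappa$ to every $i\in B(j;r)$, although a retained node is only guaranteed one such $i\ne j$. Part (ii) shows that one is enough to obtain their constant.
\end{remark}

\section{Examples}

\subsection{Need for the Conventions in the Acceptance Bound}

Take the Euclidean norm, $h\equiv1$, $r=1$, and two adjacent nodes more than $2\delta$ apart. Set $\gamma=c_3=0$, $c_1=\kappa=1$, $c_4=c_5=2$ and $l=\delta=c_2$. Then $I_i(v)=(-\delta,\delta)$ and $\alpha=\min\{1,\Pi(\theta^*)/\Pi(\theta)\}$. In both examples below, $\tilde B_2$ is the support of $\Pi$, both nodes are retained, (A1) holds, and $\mu_{\mathcal B}=1$. The right side of \eqref{eq:printed} is $e^{-3}/4>0.012$.

First let $\delta=1$, and let $\Pi$ be uniform on the two balls of radius $\eta\le1$ about the nodes. A proposal is accepted exactly when $|\xi|\le\eta$, so $\E\,\alpha=\eta$. Taking $\eta=0.01$ shows that, without (A3), inequality \eqref{eq:printed} fails in every dimension. If instead $\eta=1$, the distance to the nearest node is uniform on $(0,1)$ after one jump, whereas under $\Pi$ it has density $ps^{p-1}$. So the jump with $h\equiv1$ does not preserve this $\Pi$ when $p\ge2$.

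Next let $p=1$ and $\Pi(\theta)\propto e^{-s}1(s\le\delta)$, where $s$ is the distance to the nearest node. Now (A3) holds and $\E s\le1$, so
\[
\E\,\alpha=\E\,\frac1\delta\int_0^\delta\min(1,e^{s-u})\,du\le\frac{\E s+1}{\delta}\le\frac2\delta .
\]
For $c_2=200$ this contradicts \eqref{eq:printed}, so $c_2$ cannot be omitted from the bound. Theorem \ref{thm:extra}(i) gives the lower bound $1/(2+4\delta)$, which has the correct order as $\delta\to\infty$.

\subsection{Larger Flow without Larger Conductance}

Let $\pi$ be uniform on $(0,1)$, and put $g(x)=4|x-1/2|$ and $u(x,x')=\min\{g(x),g(x')\}$. Let $\mathcal K$ and $\mathcal Q$ move from $x$ to $x'$ with densities $(1+8u)/10$ and $(1+9u)/10$ respectively, and otherwise stay at $x$. These are Markov kernels because $\int g=1$, and they are reversible by symmetry. The kernel $\mathcal Q$ is the independence sampler with proposal density $f=(1+9g)/10$. It is also a graph jump in the general sense of \citet{db}, with nodes $1/4$ and $3/4$ and relaxation density $2f$ on each half of the interval.

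Since $u>0$ almost everywhere, $\Phi_{\mathcal Q}(A)>\Phi_{\mathcal K}(A)$ for every $A$ with $a=\pi(A)\in(0,1/2)$. Among sets of a given length, the interval centered at $1/2$ minimizes the integral of $g$. Hence $\int_Ag\ge a^2$ and $\int_{A^c}g\ge1/4$. As $g\le2$, we have $u(x,x')\ge g(x)g(x')/2$, and therefore
\[
\Phi_{\mathcal K}(A)\ge\frac{a(1-a)+a^2}{10}=\frac a{10}.
\]
For the centered interval, $\Phi_{\mathcal Q}(A)\le\int_Af=(a+9a^2)/10$. Letting $a\to0$ gives
$1/10\le\psi^*_{\mathcal K}\le\psi^*_{\mathcal R}\le\psi^*_{\mathcal Q}\le1/10$ for every $w$.

\section{Discussion}

The acceptance bound for the graph jump follows from the moves that keep the same node. These need neither similar densities at different nodes nor segments of similar length. The second point matters for the reversible kernel of Theorem \ref{thm:db}, where $\lambda_i=(|a_i|^p+b_i^p)/p$ and the ratios $\lambda_i/\lambda_j$ can be exponentially large in $p$.

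As a diagnostic, the rate of accepted moves with $i\ne j$ is more informative than the overall rate. Like the original bound, all our acceptance bounds are proportional to $\mu_{\mathcal B}$. We make no claim about how many approximate samples are needed to keep $\mu_{\mathcal B}$ away from zero.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:db}}

\begin{proof}
Use polar coordinates $\theta=\beta^j+sv$ with signed $s\in\mathbb R$. Lebesgue measure is the image of $|s|^{p-1}ds\,\sigma(dv)$, for a symmetric measure $\sigma$ on the unit sphere that does not depend on $j$. Replacing $(s,v)$ by $(-s,-v)$ does not change the law of the jump, since $h$ is even and $I_i(-v)=-I_i(v)$. The accepted flow from node $j$ to node $i\in B(j;r)$ is thus the image, under $(v,s,\xi)\mapsto(\beta^j+sv,\beta^i+\xi v)$, of the measure
\[
\min\Big\{\frac{\Pi(\beta^j+sv)}{n_j\lambda_i},\frac{\Pi(\beta^i+\xi v)}{n_i\lambda_j}\Big\}\,|s\xi|^{p-1}\,ds\,d\xi\,\sigma(dv),
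\qquad s\in I_j(v),\ \xi\in I_i(v).
\]
This measure and the relation $i\in B(j;r)$ are symmetric under exchanging $(j,s)$ with $(i,\xi)$. Sum over $i$ and $j$, and note that rejections contribute only to the diagonal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

\begin{proof}
Write $\psi=\psi^*_{\mathcal K}$, $k=\Phi_{\mathcal K}(A)/\pi(A)$ and $q=\Phi_{\mathcal Q}(A)/\pi(A)$. For $w=\epsilon/(1+\epsilon)$,
\[
\frac{\Phi_{\mathcal R}(A)}{\pi(A)}-\psi=w\Big(\frac{k-\psi}{\epsilon}+q-\psi\Big)\ge w(q_\epsilon-\psi).
\]
Indeed, $(k-\psi)/\epsilon$ and $q$ are nonnegative, and either $(k-\psi)/\epsilon\ge1\ge q_\epsilon$ or $q\ge q_\epsilon$. Taking the infimum over $A$ proves the bound, and hence sufficiency.

Conversely, suppose $\epsilon:=\psi^*_{\mathcal R}-\psi>0$ for some $w\in(0,1]$. Each $A\in\mathcal A_\epsilon$ has $k<\psi^*_{\mathcal R}\le wq+(1-w)k$, which forces $q\ge\psi^*_{\mathcal R}$. Thus $q_\epsilon\ge\psi^*_{\mathcal R}>\psi$.
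\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $\theta\in\mathcal B$ and let $j=\N(\theta)$. With probability $1/n_j\ge1/c_5$ the jump selects $i=j$. Then $\theta$ and $\theta^*$ both lie in $\tilde B_2$ and within $\delta$ of $\beta^j$, so \eqref{eq:alpha} and (A1) give
\begin{equation}\label{eq:key}
\alpha(\theta,\theta^*)=\min\Big\{1,\frac{\Pi(\theta^*)}{\Pi(\theta)}\Big\}\ge e^{-L\|\theta^*-\theta\|}\ge e^{-2L\delta}.
\end{equation}
Integrating over $\mathcal B$ proves \eqref{eq:main}. The condition on $c_4$ at $i=j$ says that $c_4>1$, so $e^{-\kappa}/c_4<1$ and \eqref{eq:theirs} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extra}}

\begin{proof}
Fix $\theta=\beta^j+sv\in\mathcal B$, where $j=\N(\theta)$ and $0<s\le\delta$.

(i) Condition on $i=j$. The point $s'=\min(s,l)$ lies in $[a_j,b_j]$, and
\[
\|\theta^*-\theta\|=|\xi-s|\le\delta-l+|\xi-s'|.
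\]
This point cuts $(a_j,b_j)$ into at most two pieces. On a piece of length $t\in(0,2l]$, the average of $e^{-L|\xi-s'|}$ is
\[
\frac{1-e^{-Lt}}{Lt}\ge\frac1{1+Lt}\ge\frac1{1+2Ll},
\]
by $e^x\ge1+x$. Now average the first inequality of \eqref{eq:key} over $\xi$, multiply by $1/n_j\ge1/c_5$, and integrate over $\mathcal B$.

(ii) Since $j$ is retained, some $i\in B(j;r)\setminus\{j\}$ satisfies $|\log\Pi(\beta^i)-\log\Pi(\beta^j)|\le\kappa$. As $j\in B(i;r)$, node $i$ is retained too, and $\lambda_i/\lambda_j>1/c_4$. For a proposal from $i$, the points $\theta,\beta^j,\beta^i,\theta^*$ all lie in $\tilde B_2$. Along this sequence $\log\Pi$ falls by at most $L\delta$, $\kappa$ and $L\delta$ in turn. Using $c_4>1$, we get
\[
\frac{\alpha(\theta,\theta^*)}{n_j}
=\min\Big\{\frac1{n_j},\ \frac1{n_i}\,\frac{\lambda_i}{\lambda_j}\,\frac{\Pi(\theta^*)}{\Pi(\theta)}\Big\}
>\frac{e^{-\kappa-2L\delta}}{c_4c_5}.
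\]
The mean of the left side over $\xi$ is the probability of selecting this $i$ and accepting. Integrating over $\mathcal B$ completes the proof.
\end{proof}

\end{document}
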